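\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}

\title{Constant Arboricity Spectral Sparsifiers\\ without Kadison--Singer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu, Cohen, Pachocki and Peng showed that, for $0<\epsilon\le 1$, every graph has a $(1+\epsilon)$-spectral sparsifier that is a union of $O(1/\epsilon^2)$ forests. Their proof rests on the solution of the Kadison--Singer problem. We give a short existence proof that uses only linear algebra and the second derivative test, and assumes no sparsification or discrepancy theorem. Their arboricity bounds for sparsifiers sampled by effective resistance follow from our first lemma.
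\end{abstract}

\section{Introduction}

Let $G=(V,E,c)$ be an undirected graph with $n$ vertices and positive edge weights, and let $0<\epsilon\le1$. Following Spielman and Teng \cite{ST04}, we call a graph $H$ on $V$ a $(1+\epsilon)$-\textbf{spectral sparsifier} of $G$ if the two Laplacians satisfy
\begin{equation}\label{def}
\frac{1}{1+\epsilon}\, z^TL_Gz \le z^TL_Hz \le (1+\epsilon)\,z^TL_Gz
\qquad\text{for all } z\in\mathbb{R}^V.
\end{equation}

Sampling by effective resistance gives sparsifiers with $O(n\log n/\epsilon^2)$ edges, as shown by Spielman and Srivastava \cite{SS08}. Batson, Spielman and Srivastava \cite{BSS09} reduced the count to $O(n/\epsilon^2)$, but a bound on the total allows many edges to gather on a few vertices. Chu, Cohen, Pachocki and Peng \cite{CCPP18} proved that this never happens in a sampled sparsifier. By the Kadison--Singer theorem of Marcus, Spielman and Srivastava \cite{MSS15}, applied repeatedly, some sample of size $O(n/\epsilon^2)$ is a sparsifier \cite{Sri13}. They concluded that $O(1/\epsilon^2)$ forests always suffice.

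Nearly all the difficulty of that argument lies in Kadison--Singer. New proofs of it have recently been found \cite{EJ26,Kat26,SY26}. The simplest we know is in a note of Bansal \cite{Ban}, who credits it to Astra 6.3.

We prove the theorem of \cite{CCPP18} directly (Theorem \ref{main}). Each edge is assigned to one of its endpoints, so that every vertex owns edges of total leverage at most $2$. We then halve, again and again, the bound on the number of edges that a vertex owns. Each halving is obtained by minimizing one explicit function. We also recover the bounds of \cite{CCPP18} for sampled sparsifiers (Theorem \ref{sampled}) and their application to cut queries.

The simplification is to control one average for each vertex, where the proof in \cite{Ban} controls one quantity for each edge. There are then far more variables than quantities to control, and we can move along a straight line on which all of these quantities are stationary. Section \ref{final} lists the steps that this removes.

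The other ingredients have precedents. Upper and lower matrix barriers come from \cite{BSS09}. Sparsifying by repeated partial coloring is due to Reis and Rothvoss \cite{RR20}; see also Lau, Wang and Zhou \cite{LWZ25}. A concave reserve inside the barriers is used in the recent Kadison--Singer proofs, such as \cite{EJ26}, and our trace comparison is a form of the one in \cite[Lemma 4]{Ban}. Friedland \cite{Fri26} bounds the total size of a sparsifier by a second derivative test at a global minimum. Dropping a constraint once few of its variables remain goes back to Beck and Fiala \cite{BF81}. Ordering the vertices by leverage is suggested in the closing note of \cite{CCPP18}.

\section{Preliminaries}

Graphs have at least one edge and no loops, and may have parallel edges. We write $E(S)$ for the set of edges with both ends in $S$, $\preceq$ for the positive semidefinite order, and $\|\cdot\|$ for the operator norm.

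\subsection{Effective Resistance and Leverage}

For an edge $e=(u,w)$, let $\chi_e=\mathbf{1}_u-\mathbf{1}_w$, so that $L_G=\sum_e c_e\chi_e\chi_e^T$. The effective resistance of $e$ is $R_e=\chi_e^TL_G^+\chi_e>0$, where $L_G^+$ is the pseudo-inverse. Its \textbf{leverage} is $\ell_e=c_eR_e$. Resistances are always measured in $G$.

Identify the range of $L_G$ isometrically with $\mathbb{R}^d$, and define unit vectors and matrices in this space by
\[
v_e=\frac{(L_G^+)^{1/2}\chi_e}{\sqrt{R_e}},
\qquad
A(x)=\sum_{e\in E}x_e\,v_ev_e^T \quad (x\in\mathbb{R}^E).
\]
Then $A(\ell)=I$. A vector $x\ge0$ describes the reweighted subgraph $H$ with weights $x_e/R_e$, in which edges of weight zero are absent. We have $A(x)=(L_G^+)^{1/2}L_H(L_G^+)^{1/2}$, and $L_H$ vanishes on the kernel of $L_G$. So \eqref{def} is equivalent to
\begin{equation}\label{iso}
(1+\epsilon)^{-1}I\preceq A(x)\preceq(1+\epsilon)I.
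\end{equation}
Since $\epsilon\le1$, this holds whenever $\|A(x)-I\|\le\epsilon/2$.

\subsection{The Two Sampled Sparsifiers}\label{sampling}

Suppose that $G$ is connected, so that $\sum_e\ell_e=\tr I=n-1$. Draw $q$ edges independently with probabilities $p_e=\ell_e/(n-1)$, and give each drawn copy of $e$ the weight $c_e/(qp_e)$. In the notation above, each copy adds exactly $(n-1)/q$ to $x_e$.

Let $C$ be a large constant. As in \cite{CCPP18}, an outcome that satisfies \eqref{def} is called a \textbf{Spielman--Srivastava sparsifier} if $q=\lceil Cn\log n/\epsilon^2\rceil$, and a \textbf{Marcus--Spielman--Srivastava sparsifier} if $q=\lceil Cn/\epsilon^2\rceil$.

\subsection{Uniform Sparsity and Arboricity}

\begin{definition}
A graph has \textbf{arboricity} at most $k$ if its edges can be partitioned into at most $k$ forests. It is \textbf{$k$-uniformly sparse} if every vertex set $S$ spans at most $k|S|$ edges.
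\end{definition}

\begin{definition}
Given an ordering of the vertices, the \textbf{forward edges} of a vertex are those joining it to later vertices. The ordering is \textbf{$k$-treelike} if no vertex has more than $k$ forward edges.
\end{definition}

The next fact is standard.

\begin{lemma}\label{forests}
A graph with a $k$-treelike ordering is $k$-uniformly sparse and has arboricity at most $k$.
\end{lemma}

\begin{proof}
Each edge inside $S$ is a forward edge of a vertex of $S$, which gives the first claim. For the second, color the forward edges of each vertex with distinct colors from $1,\dots,\lfloor k\rfloor$. The earliest vertex of a cycle has two forward edges on that cycle, so no cycle is monochromatic.
\end{proof}

\section{The Main Result}

We need two lemmas. The first contains the counting argument of \cite{CCPP18}, with a rank bound in place of Foster's theorem and Rayleigh monotonicity.

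\begin{lemma}[Ordering]\label{order}
Let $x\ge0$ and $A(x)\preceq\lambda I$. Then every nonempty $S\subseteq V$ satisfies
\[
\sum_{e\in E(S)}x_e\le\lambda(|S|-1).
\]
Moreover, $V$ can be ordered so that $x$ sums to at most $2\lambda$ on the forward edges of each vertex.
\end{lemma}

\begin{proof}
The sum is the trace of $\sum_{e\in E(S)}x_ev_ev_e^T$. This matrix has eigenvalues in $[0,\lambda]$. Its rank is at most $|S|-1$, because each $\chi_e$ involved is supported on $S$ and has coordinate sum zero. This proves the inequality.

By averaging, $x$ sums to at most $2\lambda$ on the edges of $E(S)$ at some vertex of $S$. Starting from $S=V$, put such a vertex next in the ordering, delete it from $S$, and repeat.
\end{proof}

The second lemma replaces Kadison--Singer. It holds for any finite family of unit vectors $v_e\in\mathbb{R}^d$, $e\in E$.

\begin{lemma}[Halving]\label{halve}
Let $K\ge576$, and let $E$ be partitioned into groups $E_1,\dots,E_N$ of size at most $K$. Suppose that $y\ge0$ sums to at most $2$ on each group, and that $A(y)\preceq2I$. Then there is an $x\ge0$ with the same group sums as $y$, with at most $K/2$ nonzero coordinates in each group, and with
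\[
\|A(x)-A(y)\|\le 100/\sqrt K.
\]
\end{lemma}

\begin{proof}
Put $\delta=8/K$, $\kappa=3\sqrt K$ and $\psi(s)=\kappa s\max(\delta-s,0)$. Note that $\kappa\delta=24/\sqrt K\le1$. Define
\[
M_\pm(x)=\frac{100}{\sqrt K}\,I\pm A(x-y)-\sum_{e}\psi(x_e)\,v_ev_e^T .
\]
Let $\Delta$ be the compact set of all $x\ge0$ with the same group sums as $y$, and let $\Omega$ be the set of $x\in\Delta$ for which both $M_\pm(x)$ are positive definite. As $\psi(x_e)\ge0$, every $x\in\Omega$ obeys the required error bound. As $\psi(y_e)\le\kappa\delta y_e$ and $A(y)\preceq 2I$, we have $M_\pm(y)\succeq(50/\sqrt K)I$. In particular $y\in\Omega$.

Call $e$ \emph{light} if $0<x_e<\delta$, and call a group \emph{crowded} if it has more than $K/4$ light elements. A group has at most $2/\delta=K/4$ coordinates with $x_e\ge\delta$. It therefore suffices to find a point of $\Omega$ with no crowded group.

\medskip
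\noindent\emph{Choosing the point.}
Let $T_0=I/d$, and let $T_i=\frac1K\sum_{e\in E_i}v_ev_e^T$ for $1\le i\le N$. All of these have trace at most $1$. For $x\in\Omega$, let $J(x)$ consist of $0$ and the indices of the crowded groups. With $m=N+1$, set
\[
g_i(x)=\sum_\pm\tr\bigl(T_iM_\pm(x)^{-1}\bigr),
\qquad
\Phi(x)=\sum_{i\in J(x)}g_i(x)^m .
\]
A crowded group stays crowded under small changes of $x$, so $\Phi$ is lower semicontinuous. Where $\Phi\le\Phi(y)$, the term $g_0$ is bounded, and so the eigenvalues of $M_\pm$ are bounded away from zero. These points thus lie in a compact subset of $\Omega$, and $\Phi$ attains its minimum on $\Omega$.

Fix a minimizer $x$, and write $J=J(x)$ and $Z_\pm=M_\pm(x)^{-1}$. Every $g_i(y)$ is at most $\sqrt K/25$, and $m^{1/m}\le2$. Hence
\begin{equation}\label{cost}
g_i(x)\le\Phi(y)^{1/m}\le 2\sqrt K/25\qquad(i\in J).
\end{equation}
Suppose, for a contradiction, that $r\ge1$ groups are crowded at $x$. Let $F$ be the set of their light elements, so that $|F|>rK/4$.

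\medskip
\noindent\emph{The second derivative test.}
Let $W$ be the space of vectors $h\in\mathbb{R}^F$, extended by zero to $E$, such that $h$ sums to zero on each crowded group and each $g_i$ with $i\in J$ has derivative zero at $x$ along $h$. These are $2r+1$ linear conditions, so
\begin{equation}\label{dim}
\dim W> rK/4-3r\ge rK/8 .
\end{equation}

Take $h\in W$. For small $|t|$, the point $x+th$ lies in $\Omega$ and has the same light elements as $x$. Since $\psi$ is quadratic on $(0,\delta)$, we have $M_\pm(x+th)=M_\pm(x)+tD_\pm+t^2B$, where
\[
D_\pm=\sum_{e\in F}\bigl(\pm1-\psi'(x_e)\bigr)h_e\,v_ev_e^T,
\qquad
B=\kappa\sum_{e\in F}h_e^2\,v_ev_e^T .
\]
Inverting gives
\[
M_\pm(x+th)^{-1}=Z_\pm-tZ_\pm D_\pm Z_\pm
+t^2Z_\pm(D_\pm Z_\pm D_\pm-B)Z_\pm+O(t^3).
\]
By the choice of $W$, the linear term contributes nothing to $g_i$ for $i\in J$. Therefore
\[
\Phi(x+th)=\Phi(x)+mt^2\sum_\pm\tr\bigl(P_\pm(D_\pm Z_\pm D_\pm-B)\bigr)+O(t^3),
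\]
where $P_\pm=\sum_{i\in J}g_i(x)^{m-1}Z_\pm T_iZ_\pm$. These two matrices are positive definite because $0\in J$. Put $\pi_e=v_e^T(P_++P_-)v_e>0$. The minimality of $x$ now gives
\begin{equation}\label{second}
Q(h):=\sum_\pm\tr(P_\pm D_\pm Z_\pm D_\pm)\ \ge\ \kappa\sum_{e\in F}\pi_eh_e^2
\qquad(h\in W).
\end{equation}

\medskip
\noindent\emph{Taking a trace.}
The quadratic form $Q$ is positive semidefinite on all of $\mathbb{R}^F$, since $P_\pm$ and $D_\pm Z_\pm D_\pm$ are positive semidefinite. As $|\psi'(x_e)|\le\kappa\delta\le1$, its diagonal entries satisfy
\[
Q_{ee}=\sum_\pm\bigl(\pm1-\psi'(x_e)\bigr)^2(v_e^TP_\pm v_e)(v_e^TZ_\pm v_e)
\le4\pi_e\,v_e^T(Z_++Z_-)v_e .
\]
Pass to the coordinates $\sqrt{\kappa\pi_e}\,h_e$. There \eqref{second} says that $Q\ge1$ on the unit vectors of a subspace of dimension $\dim W$, so the trace of $Q$ in these coordinates is at least $\dim W$. Using \eqref{cost},
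\[
\dim W\le\sum_{e\in F}\frac{Q_{ee}}{\kappa\pi_e}
\le\frac4\kappa\sum_{e\in F}v_e^T(Z_++Z_-)v_e
\le\frac{4K}{\kappa}\sum_{i\in J\setminus\{0\}}g_i(x)
\le\frac{8rK}{75}.
\]
Since $8/75<1/8$, this contradicts \eqref{dim}.
\end{proof}

\begin{theorem}\label{main}
Let $G$ be a graph with positive weights, and let $0<\epsilon\le1$. Some reweighted subgraph of $G$ is a $(1+\epsilon)$-spectral sparsifier of $G$ and has an $O(1/\epsilon^2)$-treelike ordering. In particular, it is $O(1/\epsilon^2)$-uniformly sparse and is a union of $O(1/\epsilon^2)$ forests.
\end{theorem}

\begin{proof}
Order $V$ by applying Lemma \ref{order} to $\ell$ with $\lambda=1$. Let the forward edges of each vertex form a group, so that $\ell$ sums to at most $2$ on each group. Let $k$ be the least power of two with $k\ge(500/\epsilon)^2$.

We claim that for every power of two $K\ge k$ there is an $x\ge0$ with the same group sums as $\ell$, with at most $K$ nonzero coordinates in each group, and with
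\[
\|A(x)-I\|\le250/\sqrt K.
\]
For $K\ge|E|$, take $x=\ell$. If $y$ is such a vector for some $K\ge2k$, then $A(y)\preceq2I$, and we apply Lemma \ref{halve} on the support of $y$. This proves the claim for $K/2$, because $250+100\le250\sqrt2$.

At $K=k$ the error is at most $\epsilon/2$. So $x$ describes a $(1+\epsilon)$-spectral sparsifier for which our ordering is $k$-treelike, and Lemma \ref{forests} completes the proof.
\end{proof}

The bounds for sampled sparsifiers do not need the halving lemma.

\begin{theorem}\label{sampled}
Let $G$ be connected, and let $H$ be any outcome of the $q$ draws in Section \ref{sampling} with $L_H\preceq(1+\epsilon)L_G$. Put $k=(1+\epsilon)q/(n-1)$. Then, counting edges with multiplicity, $H$ is $k$-uniformly sparse and has a $2k$-treelike ordering.
\end{theorem}

\begin{proof}
Apply Lemma \ref{order} with $\lambda=1+\epsilon$ to the vector $x$ that describes $H$. The number of copies of $e$ in $H$ is $x_eq/(n-1)$.
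\end{proof}

Together with Lemma \ref{forests}, this gives the following.

\begin{corollary}
For connected $G$ and $0<\epsilon\le1$, every Marcus--Spielman--Srivastava sparsifier is $O(1/\epsilon^2)$-uniformly sparse and has arboricity $O(1/\epsilon^2)$. For Spielman--Srivastava sparsifiers, both bounds are $O(\log n/\epsilon^2)$.
\end{corollary}

\begin{remark}
Suppose that approximate resistances are used, giving probabilities $p_e\le\beta\ell_e/(n-1)$. Each copy then adds at least $(n-1)/(\beta q)$ to $x_e$, so Theorem \ref{sampled} holds with $\beta k$ in place of $k$.
\end{remark}

\section{Applications to Cut Queries}

The data structure of \cite{CCPP18} needs only a sparsifier with a treelike ordering. We recall it, counting arithmetic operations at unit cost.

\begin{lemma}
Given a $(1+\epsilon)$-spectral sparsifier $H$ of $G$ and a $k$-treelike ordering of $H$, linear preprocessing suffices to estimate the weight of any cut $(S,V\setminus S)$ of $G$ within a factor $1+\epsilon$ in time $O(k|S|)$.
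\end{lemma}

\begin{proof}
Store the weighted degree and the forward edges of each vertex of $H$. Given $S$, mark its vertices and scan their forward edges, which finds each edge inside $S$ once. Subtract twice the weight of these edges from the total weighted degree of $S$, and clear the marks. The result is $\mathbf{1}_S^TL_H\mathbf{1}_S$, and \eqref{def} applies.
\end{proof}

The query time is thus $O(|S|/\epsilon^2)$ for the sparsifier of Theorem \ref{main}, and $O(|S|\log n/\epsilon^2)$ for a Spielman--Srivastava sparsifier. In the second case the ordering comes from repeatedly deleting a vertex of least degree, which takes linear time.

\section{Final Note}\label{final}

The shortest earlier route to Theorem \ref{main} that we know proves the signing theorem of \cite{Ban}, iterates it to obtain a sparsifier, and then counts edges as in \cite{CCPP18}. Our proof also has an iteration and a count. The main saving is in the first step.

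To give every vector a sign, \cite{Ban} controls every cost $v_e^T(Z_++Z_-)v_e$ separately. That is one condition per coordinate, so a second variable, a budget, is added for each coordinate. The budgets are tied to the changing costs through the function $(1-x^2)^{2/3}$. The proof then needs a curved path, a rule for rounding coordinates, and a sum-of-squares identity and Cauchy--Schwarz estimates to absorb the first derivatives of the costs. None of these occurs in Lemma \ref{halve}, where the reserve $\psi$ is a fixed parabola and the first derivatives are simply set to zero.

The halving lemma leaves the surviving weights free, and this is enough for arboricity. It does not reprove Kadison--Singer, or the fact, quoted in \cite{CCPP18}, that $O(n/\epsilon^2)$ draws succeed with positive probability. Neither is used above. We have not optimized the constants, and we claim no running time for Theorem \ref{main}.

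\end{document}
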